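# Sharp Testing Bounds for the Quantum Maximum Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mayer and Yun introduced the Quantum Maximum Discrepancy (QMD), a kernel distance between quantum measurements. This paper determines how many uses of two unknown measurements on $\mathbb C^q$ are needed to decide whether they are equal or at distance at least $\varepsilon$. Each use consumes its input, and the test may use entanglement, adaptivity and quantum memory. For every bounded $\mathcal C_0$-kernel whose discrepancy is not identically zero, and for $\varepsilon$ below a kernel-dependent constant, the answer is $\Theta(q^2/(\varepsilon^2\log q))$. For the Hilbert–Schmidt version of the QMD it is $\Theta(q^2/(\varepsilon^2\sqrt{\log q}))$. The upper bounds are uniform over normalized kernels, and the lower bounds hold already for two outcomes. As a consequence, for $\varepsilon\le1/2$, certifying the completely depolarizing channel from $\mathbb C^q$ to a qubit in diamond norm takes $\Theta(q^2/(\varepsilon^2\log q))$ queries. The previous lower bound against general strategies was $\Omega(q/\varepsilon^2)$.

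**MSC:** Primary 81P50, 46E22; secondary 62G10, 68Q12.

**Keywords:** Positive operator-valued measure, kernel two-sample test, minimax lower bound, quantum channel certification.

## 1. Introduction

Checking that two detectors perform the same measurement is a basic step in calibrating a quantum device. Classically, two distributions can be compared through their kernel embeddings. A discrepancy of size $\varepsilon$ is then detected with $O(\varepsilon^{-2})$ samples, whatever the sample space [10].

Mayer and Yun [14] extended this construction to Positive Operator-Valued Measures (POVMs). They propose the resulting **Quantum Maximum Discrepancy** as a statistical tool for comparing apparatuses without reference to an input state. They compute it in conditional form for several known apparatuses and identify the maximally distinguishing states. Their inference results concern an unknown state, and they leave the unknown apparatus to future work.

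For unknown apparatuses, no distinguishing state is available in advance. The experimenter may search for one with entangled probes, store quantum information between uses, and adapt each probe to earlier outcomes. A lower bound has to cover all of these options. This paper makes three contributions.

1. **Operator-Norm Lower Bound:** For a nontrivial kernel and small $\varepsilon$, every strategy needs $\Omega(q^2/(\varepsilon^2\log q))$ uses to detect a QMD of $\varepsilon$. The proof follows an infinite hierarchy of Rényi divergences, which measure what the strategy knows about tensor powers of a hidden vector.

2. **Hilbert–Schmidt Lower Bound:** Near the fair coin, the rejection probability of any strategy with $N$ uses of a binary apparatus has Laplacian $O(N\sqrt{\log q})$. Under the same assumptions, this gives $\Omega(q^2/(\varepsilon^2\sqrt{\log q}))$ for the Hilbert–Schmidt discrepancy.

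3. **Matching Tests:** Both logarithmic factors are exact. A random feature reduces any bounded kernel to a binary apparatus, which is then tested on a shrinking chain of subspaces.

Section 2 fixes the model and reviews earlier work. Section 3 states the main theorem and the lower bounds, and Section 4 constructs the test. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

Throughout, $q\ge2$, $\log$ is the natural logarithm, and
$$p:=\lceil\log q\rceil+2,\qquad\text{so that}\qquad q^{1/p}\le e .$$
The Schatten norms are written $\|\cdot\|_s$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For matrices, $O(\cdot)$ refers to the operator norm. The symbol $\mathbb E_b$ is the uniform average over $b\in\{\pm1\}$.

### 2.2. Quantum Measurements and Tests

As in [14], $X$ is a locally compact Hausdorff space and $K$ is a $\mathcal C_0$-kernel with feature map $k_x$ and separable RKHS $\mathcal R(K)$, complexified if necessary. We normalize so that $K(x,x)\le1$. A POVM $\nu$ on $X$ acting on $\mathbb C^q$ has the embedding
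$$T_K^\nu=\int_X k_xk_x^*\otimes \mathrm d\nu(x),$$
which is trace class because $q$ is finite [14, Theorem 3.2]. For $s\in\{2,\infty\}$, put
$$\operatorname{QMD}_{K,s}(\mu,\nu):=\|T_K^\mu-T_K^\nu\|_s .$$
The case $s=\infty$ is the QMD of [14].

A **use** of $\nu$ consumes a register $A=\mathbb C^q$ and returns an outcome in $X$. If $A$ and a memory $R$ are in the state $\sigma$, an outcome in $B\subseteq X$ leaves the memory in the unnormalized state $\operatorname{Tr}_A[\nu(B)\sigma]$. A **strategy** alternates uses with arbitrary quantum channels and ends with a binary decision.

**Definition 2.1 (Testing Complexity).** $N_s(K,q,\varepsilon)$ is the least $N$ for which some strategy, with $N$ uses of $\mu$ and $\nu$ in total, satisfies the following for all POVMs $\mu,\nu$. It rejects with probability at most $1/3$ if $\mu=\nu$, and at least $2/3$ if $\operatorname{QMD}_{K,s}(\mu,\nu)\ge\varepsilon$.

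### 2.3. Related Work

The closest results concern certification of the completely depolarizing channel in diamond norm. We quote them for input dimension $q$ and output dimension two. Fawzi, Flammarion, Garivier and Oufkir [6] proved that $\Theta(q^2/\varepsilon^2)$ uses are necessary and sufficient without quantum memory. For general strategies, Rosenthal, Aaronson, Subramanian, Datta and Gur [19] proved $\Omega(\sqrt q/\varepsilon)$. Ghosh, Jackson and Datta [7, Theorem 4] improved this to $\Omega(q/\varepsilon^2)$. On the learning side, Mele and Bittel [15] estimate a binary POVM in operator norm with $O(q^2/\varepsilon^2)$ uses.

Several ideas below are borrowed.

- The hard family with one hidden direction follows [6, 7]. Splitting the process by the number of hits on that direction appears in [7].
- Passing from second derivatives to a global bound follows Raz and Tal [18] and Wu [21].
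- The tomography subroutine is the reduction of Pelecanos, Spilecki, Tang and Wright [17], which [15] applies to Choi states.
- Repeated halving of the search space resembles distilled sensing for sparse vectors [11].
- The random feature uses the Gaussian phase rounding from the little Grothendieck inequality, together with Levin's allocation of work across scales [9].

## 3. Testing the Discrepancy

Fix two points $x_\pm\in X$ and put
$$c_K:=\|k_{x_+}k_{x_+}^*-k_{x_-}k_{x_-}^*\|_\infty .$$
This is the kernel constant in the qubit formulas of [14]. If it vanishes for every pair of points, the discrepancy is identically zero.

**Theorem 3.1 (Minimax Rates).** Suppose that $c_K>0$ and $0<\varepsilon\le c_K/4$. Then, for all $q\ge2$,
$$c\,c_K^2\frac{q^2}{\varepsilon^2\log q}\le N_\infty(K,q,\varepsilon)\le C\frac{q^2}{\varepsilon^2\log q},$$
$$c\,c_K^2\frac{q^2}{\varepsilon^2\sqrt{\log q}}\le N_2(K,q,\varepsilon)\le C\frac{q^2}{\varepsilon^2\sqrt{\log q}} .$$
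The lower bounds hold even when $\mu$ is a known fair coin and $\nu$ has two outcomes.

### 3.1. Binary Apparatuses

For Hermitian $H$ with $\|H\|_\infty\le1$, the **binary apparatus with bias $H$** is
$$\nu^H(\{x_b\})=\tfrac12(I+bH),\qquad b=\pm1 .$$
Thus $\nu^0$ is a fair coin, and
$$T_K^{\nu^H}-T_K^{\nu^0}=\tfrac12\big(k_{x_+}k_{x_+}^*-k_{x_-}k_{x_-}^*\big)\otimes H,\qquad \operatorname{QMD}_{K,s}(\nu^0,\nu^H)\ge\tfrac{c_K}2\|H\|_s. \tag{1}$$
For the next two theorems, fix any strategy with $N$ uses of $\nu^H$. Its rejection probability $f(H)$ is a polynomial in $H$.

### 3.2. Lower Bounds

Let $\nabla^2$ be the Laplacian on the $q^2$-dimensional Euclidean space of Hermitian matrices.

**Theorem 3.2 (Laplacian Bound).** If $\|H\|_\infty\le1/2$, then $|\nabla^2f(H)|\le44N\sqrt p$. Consequently, if $H$ is uniform on the sphere $\|H\|_2=\theta\le1/2$, then
$$\mathbb Ef(H)-f(0)\le22N\theta^2\sqrt p/q^2 .$$

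A typical point of this sphere has operator norm of order $\theta/\sqrt q$. The operator norm therefore needs a different family.

**Theorem 3.3 (Hidden Direction).** Let $v$ be uniform on the unit sphere of $\mathbb C^q$ and let $0<\theta\le1$. If $N\le e^{-11}q^2/(p\theta^2)$ and $f(0)\le1/3$, then $\mathbb Ef(\theta vv^*)\le0.56$.

The difficulty is that information about $v^{\otimes r}$ grows at a rate governed by information about $v^{\otimes(r+1)}$, with a coefficient that increases with $r$. We discount each hit on $v$ at a rate proportional to $r+1$. A trace inequality (Lemma A.2) shows that this discount cancels the growth at all levels at once, up to a polynomially small error.

### 3.3. Consequences

**Corollary 3.4 (Conditional QMD).** Under the assumptions of Theorem 3.1, the bounds on $N_\infty$ also hold when the distance is $\sup_\rho\|T_K^{\mu_\rho}-T_K^{\nu_\rho}\|_s$, for any $s\in[2,\infty]$. Here $\nu_\rho=\operatorname{Tr}[\rho\,\nu(\cdot)]$ is the outcome law for the input state $\rho$.

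If a maximally distinguishing state is supplied, the classical kernel test needs $O(\varepsilon^{-2})$ uses. Not knowing that state thus costs a factor of order $q^2/\log q$.

**Corollary 3.5 (Channel Certification).** Let $0<\varepsilon\le1/2$. Deciding whether a channel from $\mathbb C^q$ to $\mathbb C^2$ is completely depolarizing or $\varepsilon$-far from it in diamond norm takes $\Theta(q^2/(\varepsilon^2\log q))$ queries.

## 4. An Optimal Test

### 4.1. Reduction to Two Outcomes

Let $\zeta:X\to[-1,1]$ be measurable. Toss a fair sign $a$, and use $\mu$ if $a=1$ and $\nu$ otherwise. On outcome $x$, output a random sign with mean $a\zeta(x)$. This realizes the binary apparatus with bias
$$H_\zeta=\tfrac12\int_X\zeta\,\mathrm d(\mu-\nu).$$

**Proposition 4.1 (Random Feature).** There is a random $\zeta$, with law depending only on $K$, such that for all $\mu,\nu$ and $s\in\{2,\infty\}$,
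$$\big(\mathbb E\|H_\zeta\|_s^{4/3}\big)^{3/4}\ge\tfrac18\operatorname{QMD}_{K,s}(\mu,\nu).$$
For $s=\infty$, the left side is also at least $\frac18\sup_\rho\|T_K^{\mu_\rho}-T_K^{\nu_\rho}\|_2$.

### 4.2. Nested Subspaces

For a subspace $V$ of dimension $d$, let $H_V$ be the compression of $H$ to $V$. Given a budget of $n$ uses, define the **normalized bias**
$$h:=\frac{\sqrt n}{2d}\,H_V .$$

**Lemma 4.2 (Gaussian Approximation).** Let $d\ge C$ and $n\ge d^8$. With $n$ uses of $\nu^H$ one can output a Hermitian matrix $B$ on $V$ with the following property. It can be coupled to a GUE matrix $W$ so that, with probability $1-O(1/d)$,
$$B=h+W+\alpha I+E,\quad\|W\|_\infty\le\tfrac52,\quad|\alpha|\le Cd^{-1/2},\quad\|E\|_2\le d^{-2}(1+\|h\|_\infty).$$

Put $L=\lfloor\frac1{16}\log_2q\rfloor$, and let $\kappa$ be the constant of Lemma 4.3 below. A **mean check** on $V$ feeds the maximally mixed state on $V$ to the apparatus $nL$ times. It rejects if the average outcome exceeds $10/\sqrt{nL}$ in absolute value.

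**Algorithm 1 (Nested Subspace Test).** Draw a uniform subspace $V_0\subset\mathbb C^q$ of dimension $4^L$. Perform the following run twice from this $V_0$, the second time with all outcomes negated.

1. Perform a mean check on $V_0$.
2. For $j=0,\dots,L-1$:
   - Obtain $B$ on $V_j$ from Lemma 4.2, and reject if $\|B\|_\infty>3$.
   - Draw a uniform projection $P$ on $V_j$ of rank $\frac12\dim V_j$.
   - Let $V_{j+1}$ be the range of $\Psi(B):=e^{\kappa[B,P]}Pe^{-\kappa[B,P]}$.
3. Perform a mean check on $V_L$.

Accept if neither run rejects.

A single round acts on the extreme eigenvalues approximately as $h\mapsto h+\kappa h^2$. To state this, write $h^\circ$ for the traceless part of $h$, and put $\lambda_\pm(h)=\max\{0,\lambda_{\max}(\pm h)\}$.

**Lemma 4.3 (One Round).** There is an absolute $\kappa\in(0,1/4]$ with the following property. Consider a round in dimension $d\ge C$ with $n\ge d^8$, and let $h,h'$ be the normalized biases before and after it. Put $x=\|h\|_\infty$ and $\delta=Cd^{-1/8}$. Given the past, the following holds with probability $1-O(d^{-1/4})$. If $h=0$, the round does not reject. If the round does not reject, then:

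1. $\operatorname{Tr}h'\ge\operatorname{Tr}h+\frac\kappa2\|h^\circ\|_2^2-\delta$;
2. $\|h'^\circ\|_2\ge(1-Cx-\delta)\|h^\circ\|_2$;
3. if $\|h\|_2\le2$, then $|\lambda_\pm(h')-\lambda_\pm(h+\kappa h^2)|\le\frac18\kappa x^2+\delta$.

An eigenvalue above $C/L$ therefore blows up within $L$ rounds. If there is no such eigenvalue, the trace rises by at least $cL\|h^\circ\|_2^2$, and the mean checks detect a change of order $L^{-1/2}$. These two mechanisms give the two rates.

**Theorem 4.4 (Power).** Let $q\ge C$ and $n\ge q$. Algorithm 1 makes at most $6nL$ uses. It rejects with probability at most $0.1$ if $H=0$, and with probability at least $0.9$ if
$$\|H\|_\infty\ge\frac{Cq}{L\sqrt n}\qquad\text{or}\qquad\|H\|_2\ge\frac{Cq}{L^{3/4}\sqrt n}.$$

## 5. Discussion

The cost of testing the QMD does not depend on the size of the outcome space, as in the classical theory. It is nearly quadratic in the dimension of the quantum system. No choice of nontrivial kernel removes this dependence, and quantum memory reduces it by exactly a logarithmic factor.

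The upper bounds count uses only. The test needs collective measurements and has large constants, so its role is to show that the lower bounds are sharp. For $2<s<\infty$, interpolation suggests the complexity $q^2/(\varepsilon^2(\log q)^{1-1/s})$ for the Schatten norm of $T_K^\mu-T_K^\nu$. That statement is not proved here.

## Appendix A. Weighted Schatten Norms

For $Y\succeq0$, a Hermitian matrix $M$ supported on the support of $Y$, and $1\le a<\infty$, define
$$\|M\|_{a,Y}:=\big\|Y^{\frac{1-a}{2a}}MY^{\frac{1-a}{2a}}\big\|_a .$$

**Lemma A.1 (Standard Facts).**

1. If $\Phi$ is completely positive and trace non-increasing, then $\|\Phi(M)\|_{a,\Phi(Y)}\le\|M\|_{a,Y}$.
2. If $\operatorname{Tr}Y=1$, then $\|M\|_{a,Y}$ is nondecreasing in $a$. At $a=1$ it is the trace norm.
3. If $-M'\preceq M\preceq M'$, then $\|M\|_{a,Y}\le\|M'\|_{a,Y}$.
4. For $a\ge2$,
$$\Big\|\bigoplus_b\tfrac12(M+bT)\Big\|_{a,\,\bigoplus_b\frac12Y}^2=\big(\mathbb E_b\|M+bT\|_{a,Y}^a\big)^{2/a}\le\|M\|_{a,Y}^2+(a-1)\|T\|_{a,Y}^2 .$$

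*Proof.* Part 1 is the interpolation argument of [4, 16]. At $a=1$ it is contraction of the trace norm. At $a=\infty$ it holds because $M\mapsto\Phi(Y)^{-1/2}\Phi(Y^{1/2}MY^{1/2})\Phi(Y)^{-1/2}$ is unital and completely positive. Neither endpoint requires $M\succeq0$.

Part 2 is Hölder's inequality. For part 3, apply the weights and compare diagonal entries in an eigenbasis of the weighted $M$. In part 4, the equality is a direct computation and the inequality is that of Ball, Carlen and Lieb [3]. ∎

**Lemma A.2 (Drift Absorbs Fluctuation).** Let $M\succeq T\succeq0$, $0\le\theta\le1$ and $\lambda>0$. For every integer $p\ge2$,
$$\mathbb E_b\operatorname{Tr}(M+b\theta T)^p\le\operatorname{Tr}\Big(M+\frac{p\lambda\theta^2}2T\Big)^p+\frac{p^2\theta^2}2\lambda^{2-p}\operatorname{Tr}T^p .$$

*Proof.* For $z\ge-1$, put $M_z=M+zT\succeq0$ and $\varphi(z)=\operatorname{Tr}M_z^p$. Then $\varphi'=p\operatorname{Tr}[M_z^{p-1}T]\ge0$. In an eigenbasis of $M_z$ with eigenvalues $a_i$, the weighted AM–GM inequality gives
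$$\varphi''=p\sum_{i,j}\sum_{l=0}^{p-2}a_i^la_j^{p-2-l}|T_{ij}|^2\le p(p-1)\operatorname{Tr}[M_z^{p-2}T^2].$$
For $a,t\ge0$, the cases $t\le\lambda a$ and $t>\lambda a$ show that
$$a^{p-2}t^2\le\lambda a^{p-1}t+\lambda^{2-p}t^p .$$
Apply this to each pair of eigenvalues of $M_z$ and $T$, and sum with weights equal to the squared overlaps of the eigenvectors. The result is
$$\varphi''\le\beta\varphi'+\gamma,\qquad\beta=p\lambda,\qquad\gamma=p^2\lambda^{2-p}\operatorname{Tr}T^p .$$
Hence $\psi(z)=\varphi(z)+\gamma z/\beta$ is nondecreasing and satisfies $\psi''\le\beta\psi'$. So $\psi$ is a concave function of $e^{\beta z}$. By Jensen's inequality,
$$\mathbb E_b\varphi(b\theta)=\mathbb E_b\psi(b\theta)\le\psi\big(\beta^{-1}\log\cosh\beta\theta\big)\le\psi(\beta\theta^2/2).\qquad∎$$

## Appendix B. Proofs

### B.1. Lower Bounds

A strategy for a binary apparatus can be realized with a finite-dimensional memory [5]. Let $\sigma_t(H)$ be its state on $A\otimes R$ after $t$ uses and the subsequent processing. Then $\sigma_{t+1}(H)$ is obtained by applying a channel, independent of $H$, to
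$$\bigoplus_b\tfrac12\big(\operatorname{Tr}_A\sigma_t+b\operatorname{Tr}_A[H\sigma_t]\big).\tag{2}$$
We have $f(H)=\operatorname{Tr}[F\sigma_N(H)]$ for some $0\preceq F\preceq I$. Put $\rho_t=\sigma_t(0)$. By (2), $\sigma_t(H)\preceq2^t\rho_t$, so all support conditions below hold.

We use auxiliary copies of $\mathbb C^q$ on which the strategy does not act. Let $\Omega=\sum_ie_i\otimes e_i$ lie in the last auxiliary copy tensored with $A$, and put $\mathfrak C(M)=\Omega^*M\Omega$. Then
$$\mathfrak C(G^\top\otimes\sigma)=\operatorname{Tr}_A[G\sigma],$$
and $\mathfrak C/q$ is completely positive and trace non-increasing. Lemma A.1(1) and homogeneity give
$$\|\mathfrak C(M)\|_{p,\,I\otimes\operatorname{Tr}_A\rho_t}\le q^{1/p}\|M\|_{p,\,I\otimes\rho_t}.\tag{3}$$
In this subsection we write $\|\cdot\|_{(a)}$ for the weighted norm with weight $I\otimes\rho_t$ or $I\otimes\operatorname{Tr}_A\rho_t$, as appropriate. The identity acts on whichever auxiliary copies are present.

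*Proof of Theorem 3.2.* Let $(E_i)$ be an orthonormal basis of the Hermitian matrices, with directional derivatives $\partial_i$. Define
$$\dot\sigma_t=\sum_iE_i^\top\otimes\partial_i\sigma_t(0),\qquad\ddot\sigma_t=\sum_i\partial_i^2\sigma_t(0).$$
Both vanish at $t=0$. Differentiating (2) shows that, before the next channel is applied, they become
$$\bigoplus_b\tfrac12\big(\operatorname{Tr}_A\dot\sigma_t+b\rho_t^{\top_A}\big)\qquad\text{and}\qquad\bigoplus_b\tfrac12\big(\operatorname{Tr}_A\ddot\sigma_t+2b\,\mathfrak C(\dot\sigma_t)\big).$$
Here $\rho_t^{\top_A}$ is the partial transpose, with $A$ relabelled as the auxiliary copy.

The maps $G\mapsto\operatorname{Tr}[G]I\pm G^\top$ are completely positive, since their Choi matrices are the identity plus or minus the swap. Hence $\pm\rho_t^{\top_A}\preceq I\otimes\operatorname{Tr}_A\rho_t$, and Lemma A.1(3) gives $\|\rho_t^{\top_A}\|_{(p)}\le q^{1/p}\le e$. Parts 1 and 4 of the same lemma now give
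$$\|\dot\sigma_{t+1}\|_{(p)}^2\le\|\dot\sigma_t\|_{(p)}^2+e^2p,\qquad\text{so}\qquad\|\dot\sigma_t\|_{(p)}^2\le e^2pt .$$
For the second derivative we use exponent $2$, followed by Lemma A.1(2) and (3):
$$\|\ddot\sigma_{t+1}\|_{(2)}^2\le\|\ddot\sigma_t\|_{(2)}^2+4\|\mathfrak C(\dot\sigma_t)\|_{(p)}^2\le\|\ddot\sigma_t\|_{(2)}^2+4e^4pt .$$
Therefore $|\nabla^2f(0)|\le\|\ddot\sigma_N\|_{(2)}\le\sqrt2e^2N\sqrt p\le11N\sqrt p$.

Now let $\|H_0\|_\infty\le1/2$. The apparatus $\nu^{H_0+H/2}$ is an equal mixture of $\nu^H$ and the known apparatus $\nu^{2H_0}$. So $H\mapsto f(H_0+H/2)$ is also the rejection probability of a strategy with $N$ uses. This gives $|\nabla^2f(H_0)|\le44N\sqrt p$.

By the divergence theorem, the spherical mean of $f$ at radius $r$ has derivative $r/q^2$ times the mean of $\nabla^2f$ over the ball. Integrating from $0$ to $\theta$ proves the second claim. ∎

*Proof of Theorem 3.3.* Put $P=vv^*$. The apparatus $\nu^{\theta P}$ can be run by first measuring $\{P,I-P\}$. Call the outcome $P$ a *hit*. After a hit it outputs a sign of mean $\theta$, and otherwise a fair sign. Let $\sigma_t^{v,j}$ be the unnormalized state of the strategy on the event of exactly $j$ hits in the first $t$ uses.

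**Step 1: the hierarchy.** For integers $r,j\ge0$, set
$$m=\frac{2q}{e^5p\theta^2},\qquad\lambda_r=\frac{e^5(r+1)}q,\qquad w_r(j)=e^{-(r+1)j/m}\,\mathbb 1\{j\le m\}.$$
Since $(r+1)/m=p\lambda_r\theta^2/2$, we have
$$\Big(1+\frac{p\lambda_r\theta^2}2\Big)w_r(j+1)\le w_r(j)\le e\,w_{r+1}(j).\tag{4}$$
With $D_r=\binom{q+r-1}r$, define
$$\omega_{r,t}=\mathbb E_v\sum_jw_r(j)\,(P^\top)^{\otimes r}\otimes\sigma_t^{v,j},\qquad u_{r,t}=D_r^{p-1}\|\omega_{r,t}\|_{(p)}^p .$$
The matrix $\mathbb E_v(P^\top)^{\otimes r}$ is the projection onto the symmetric subspace divided by its dimension $D_r$. Hence $u_{r,0}=1$ for all $r$.

**Step 2: one use.** By (2), $\omega_{r,t+1}$ is the image under a channel of $\bigoplus_b\frac12(M+b\theta T)$, where
$$T=\mathbb E_v\sum_jw_r(j+1)(P^\top)^{\otimes r}\otimes\operatorname{Tr}_A[P\sigma_t^{v,j}],$$
$$M=T+\mathbb E_v\sum_jw_r(j)(P^\top)^{\otimes r}\otimes\operatorname{Tr}_A[(I-P)\sigma_t^{v,j}].$$
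Clearly $M\succeq T\succeq0$, and (4) gives
$$M+\frac{p\lambda_r\theta^2}2T\preceq\operatorname{Tr}_A\omega_{r,t},\qquad T\preceq e\,\mathfrak C(\omega_{r+1,t}).$$
The weighting in the norm preserves these orderings. Apply Lemma A.2 to the weighted $M$ and $T$ with $\lambda=\lambda_r$. Together with Lemma A.1 and (3), it yields
$$\|\omega_{r,t+1}\|_{(p)}^p\le\|\omega_{r,t}\|_{(p)}^p+\frac{p^2\theta^2}2\lambda_r^{2-p}e^pq\,\|\omega_{r+1,t}\|_{(p)}^p .$$
Now $D_r/D_{r+1}=(r+1)/(q+r)\le\min\{1,e^{-5}\lambda_r\}$, and $e^{-4(p-2)}\le q^{-4}$. Therefore
$$u_{r,t+1}\le u_{r,t}+\frac{e^2p^2\theta^2}{2q^3}\,u_{r+1,t}.$$
The coefficient does not depend on $r$. Using the assumption on $N$ and $p\le2q$, induction on $t$ gives
$$\sup_{r\ge0}u_{r,t}\le\exp\Big(\frac{e^2p^2\theta^2N}{2q^3}\Big)\le\exp(e^{-9})<1.001\qquad(t\le N).\tag{5}$$

**Step 3: the discount removes little mass.** We have $\mathbb 1\{j\le m\}\le e^2w_1(j)$. So the probability that use $t+1$ is a hit preceded by at most $m$ hits is at most
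$$e^2\operatorname{Tr}\mathfrak C(\omega_{1,t})\le e^2q^{1/p}\|\omega_{1,t}\|_{(p)}=e^2q^{2/p-1}u_{1,t}^{1/p}\le1.001\,e^4/q .$$
Let $J$ be the total number of hits. Then $\mathbb E\min\{J,m\}\le1.001\,e^4N/q$. Since $1-w_0(j)\le\min\{j,m\}/m$,
$$1-\operatorname{Tr}\omega_{0,N}\le\frac{1.001\,e^4N}{qm}\le\frac{1.001}{2e^2}<0.07 .$$

**Step 4: conclusion.** Apply Lemma A.1(1) to the map $M\mapsto\operatorname{Tr}[FM]$. By (5) and $p\ge3$,
$$\operatorname{Tr}[F\omega_{0,N}]\le f(0)^{1-1/p}u_{0,N}^{1/p}\le1.001\cdot3^{-2/3}<0.49 .$$
The matrix $\mathbb E_v\sigma_N(\theta P)-\omega_{0,N}$ is positive and has trace below $0.07$. Adding the two bounds completes the proof. ∎

### B.2. Upper Bounds

*Proof of Proposition 4.1.* Let $(e_i)$ be an orthonormal basis of $\mathcal R(K)$, and let $g,g'$ be independent sequences of standard complex Gaussians. Put
$$G_g(x)=\sum_ig_ie_i(x),\qquad\chi_g(x)=\sqrt{K(x,x)}\,\frac{G_g(x)}{|G_g(x)|},$$
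with $\chi_g(x)=0$ when the series diverges or vanishes. For fixed $x$, $G_g(x)$ is Gaussian with variance $K(x,x)$. Regressing $g_i$ on it gives $\mathbb E[\bar g_i\chi_g(x)]=\frac{\sqrt\pi}2e_i(x)$. Let $\zeta$ be the real or the imaginary part of $\chi_g\overline{\chi_{g'}}$, each with probability $1/2$.

The operator $S=T_K^\mu-T_K^\nu$ has $q\times q$ blocks $S_{ji}=\int e_i\bar e_j\,\mathrm d(\mu-\nu)$. We may assume $S\ne0$. Put $Q=\int\chi_g\overline{\chi_{g'}}\,\mathrm d(\mu-\nu)$. For any $Y$ with $\|Y\|_2=1$, put $\hat Y=\sum_{i,j}g_i\bar g_j'Y_{ji}$. By Fubini's theorem,
$$\mathbb E\operatorname{Tr}[Q\hat Y^*]=\tfrac\pi4\operatorname{Tr}[SY^*].\tag{6}$$
A circular complex Gaussian vector $z$ satisfies $\mathbb E\|z\|^4\le2(\mathbb E\|z\|^2)^2$. Applying this in $g$ and then in $g'$ gives $\mathbb E\|\hat Y\|_2^4\le4$.

For $s=2$, take $Y=S/\|S\|_2$. For $s=\infty$, take $Y=\xi\xi^*$, where $\xi$ is a unit eigenvector for an eigenvalue of largest modulus. Then $\hat Y$ has rank at most one. In both cases $|\operatorname{Tr}[Q\hat Y^*]|\le\|Q\|_s\|\hat Y\|_2$. Hölder's inequality in (6) gives
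$$\big(\mathbb E\|Q\|_s^{4/3}\big)^{3/4}\ge\frac\pi{4\sqrt2}\|S\|_s\ge\tfrac12\|S\|_s .$$
Since $\|Q\|_s\le4\,\mathbb E[\|H_\zeta\|_s\mid g,g']$, the first claim follows.

For the second claim, convexity shows that the supremum is attained at a pure state $\rho$. Take $Y=Y_0\otimes\rho$, where $Y_0$ is the normalization of $T_K^{\mu_\rho}-T_K^{\nu_\rho}$. Again $\hat Y$ has rank at most one, and the same argument applies. ∎

*Proof of Lemma 4.2.* Feed the apparatus one half of a maximally entangled state on $V\otimes\mathbb C^d$. Put $D=2d$ and $\tilde H=H_V^\top\oplus(-H_V^\top)$. The outcome and the other half are in the state $\varrho=(I+\tilde H)/D$.

We use the random purification theorem [20], in the form of [8, Lemma 1]. It provides a channel, independent of $\varrho$, that maps $\varrho^{\otimes n}$ to the average of $n$ copies of a Haar-random purification. View that purification as the unit vector $u=\varrho^{1/2}U$ in $\mathbb C^{D\times D}$.

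Apply the covariant measurement [12], whose outcome is a unit vector $z$ with density proportional to $|\langle z,u\rangle|^{2n}$. Thus $|\langle z,u\rangle|^2$ has law $\mathrm{Beta}(n+1,D^2-1)$, and the orthogonal component has uniform direction. Up to a phase, we may therefore write
$$z=\frac{a_0u+g_\perp}{\sqrt\Gamma}=\frac{au+g}{\sqrt\Gamma}.$$
Here $g$ is a standard complex Gaussian matrix, $g_\perp$ is its component orthogonal to $u$, and $a_0^2\sim\mathrm{Gamma}(n+1)$ is independent of $g$. Also $a=a_0-\langle g,u\rangle$ and $\Gamma\sim\mathrm{Gamma}(n+D^2)$. The law of the matrix product $zz^*$ does not depend on $U$, so we take $U=I$.

By Chebyshev's inequality and the usual Gaussian norm bound [2], with probability $1-O(1/d)$,
$$|a-\sqrt n|\le\sqrt d,\qquad|\Gamma-n|\le C\sqrt{nd},\qquad\|g\|_\infty\le3\sqrt D .$$
Put $\eta=D/\sqrt n\le2d^{-3}$. On this event $|a|^2/\Gamma=1+\vartheta$ with $|\vartheta|\le C\eta d^{-1/2}$. Using $\|(I+\tilde H)^{1/2}-I\|_\infty\le\|\tilde H\|_\infty=\eta\|h\|_\infty$, we obtain
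$$Dzz^*-I=\vartheta I+\tilde H+\eta\,\frac{g+g^*}{\sqrt D}+O\big(\eta^2(1+\|h\|_\infty)\big).$$
Let $B$ be the transposed upper-left block of the left side, divided by $\eta$. The corresponding block $W$ of $(g+g^*)/\sqrt D$ is a GUE matrix with entry variance $1/d$. So $\|W\|_\infty\le5/2$ except with probability $O(e^{-cd})$ [1, 2]. Finally, $\alpha=\vartheta/\eta$, and the remainder satisfies $\|E\|_2\le C\sqrt d\,\eta(1+\|h\|_\infty)\le d^{-2}(1+\|h\|_\infty)$. ∎

*Proof of Lemma 4.3.* Work on the event of Lemma 4.2. If $h=0$, then $\|B\|_\infty\le3$. Conversely, $\|B\|_\infty\le3$ implies $x\le6$, which we now assume. All constants in this proof are independent of $\kappa$, and $d$ is large in terms of $\kappa$.

Put $Z=2P-I$. In the series $\Psi(B)=\sum_{l\ge0}\kappa^l\operatorname{ad}_{[B,P]}^l(P)/l!$, the $l$-th term is $l$-linear in $B$. Telescoping each term gives, for $\|\Delta\|_\infty\le13$ and $s\in\{2,\infty\}$,
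$$\big\|\Psi(W+\Delta)-\Psi(W)-\tfrac\kappa2(\Delta-Z\Delta Z)\big\|_s\le C\kappa^2\|\Delta\|_s .\tag{7}$$
Adding a multiple of $I$ to $B$ does not change $\Psi(B)$. So (7) applies to $P':=\Psi(B)$ with either $\Delta=h+E$ or $\Delta=h^\circ+E$. Since the dimension halves, $h'$ is the restriction of $2P'hP'$ to the range of $P'$.

The law of $(W,P)$ is invariant under simultaneous unitary conjugation. Hence $\tilde P:=\Psi(W)$ is a uniform projection, as is $P$. Put $\tilde Z=2\tilde P-I$, $G=h^\circ$ and $y=\|G\|_2$. When $\|h\|_2\le2$, let $\Pi$ be the spectral projection of $h$ for eigenvalues of modulus above $d^{-1/8}$. Its rank is at most $4d^{1/4}$. Otherwise put $\Pi=0$.

With probability $1-O(d^{-1/4})$, both $Z$ and $\tilde Z$ satisfy
$$|\operatorname{Tr}ZG|\le d^{-1/4}y,\qquad|\operatorname{Tr}ZG^2|+|\operatorname{Tr}ZGZG|\le d^{-1/4}y^2,\qquad\|\Pi Z\Pi\|_\infty\le d^{-1/8}.\tag{8}$$
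To see this, recall that a function on $U(d)$ which is $1$-Lipschitz in $\|\cdot\|_2$ has Haar variance $O(1/d)$ [13]. The three traces have means $0$, $0$ and $-y^2/(d^2-1)$, and Lipschitz constants $O(y)$, $O(y^2)$ and $O(y^2)$. Applied to matrix entries, the same bound gives $\mathbb E\|\Pi Z\Pi\|_2^2=O(d^{-1/2})$. Chebyshev's and Markov's inequalities now give (8).

**Part 1.** By (7) with $s=2$ and by (8),
$$\operatorname{Tr}h'-\operatorname{Tr}h=2\operatorname{Tr}GP'\ge\kappa y^2-C(\kappa^2+d^{-1/4})y^2-Cd^{-1/4}y .$$
For small $\kappa$ and large $d$, this is at least $\kappa y^2/2-\delta$.

**Part 2.** By (7), $\|P'-\tilde P\|_\infty\le C(x+d^{-2})$. Moreover,
$$\|h'^\circ\|_2\ge\|2P'GP'\|_2-\frac{|2\operatorname{Tr}GP'|}{\sqrt{d/2}} .$$
Replacing $P'$ by $\tilde P$ changes the right side by at most $Cy\|P'-\tilde P\|_\infty$. The claim follows from (8) and the identity
$$\|2\tilde PG\tilde P\|_2^2=y^2+2\operatorname{Tr}\tilde ZG^2+\operatorname{Tr}\tilde ZG\tilde ZG .$$

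**Part 3.** Put $h_1=\Pi h\Pi$, so that $h=h_1+O(d^{-1/8})$. By (8), $\Pi ZhZ\Pi=O(d^{-1/8})$. Then (7) with $s=\infty$ gives, on the range of $\Pi$,
$$S:=2\Pi P'\Pi=I+\kappa h_1+O(\kappa^2x+d^{-1/8}).$$
The nonzero eigenvalues of $2P'h_1P'$ are those of
$$S^{1/2}h_1S^{1/2}=h_1+\kappa h_1^2+O(\kappa^2x^2+d^{-1/8}).$$
Weyl's inequality proves the claim once $C\kappa\le1/8$. ∎

*Proof of Theorem 4.4.* Write $h_j$ for the normalized bias on $V_j$, and put $x_j=\|h_j\|_\infty$, $y_j=\|h_j^\circ\|_2$ and $d_0=4^L$. Every dimension $d$ that occurs satisfies $d\ge2^L$ and $d^8\le q\le n$. So Lemma 4.3 applies, and we may take $\delta=C2^{-L/8}$ in every round.

**Step 1: the initial subspace.** Realize $V_0$ as the range of a $q\times d_0$ standard complex Gaussian matrix $G=[G_1\,|\,G_2]$, split into equal halves. Let $Y$ be a fixed matrix with $q$ rows and let $s\in\{2,\infty\}$. The singular value decomposition and Chebyshev's inequality give $\|G_i^*Y\|_s^2\ge\frac{d_0}4\|Y\|_s^2$ with probability at least $1-8/d_0$.

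Apply this twice, and use that $\|G\|_\infty^2\le9q$ with high probability. With probability $1-o(1)$ as $q\to\infty$,
$$9q\|H_{V_0}\|_s\ge\|G^*HG\|_s\ge\|G_1^*HG_2\|_s\ge\frac{d_0}4\|H\|_s .$$
Equivalently,
$$\|h_0\|_s\ge\frac{\sqrt n}{72q}\|H\|_s\qquad(s=2,\infty).\tag{9}$$

**Step 2: the good event.** In each of the four mean checks, the average is within $10/\sqrt{nL}$ of its mean $2\operatorname{Tr}h/\sqrt n$ with probability at least $0.99$. For large $q$, these four events, (9), and all events of Lemma 4.3 hold together with probability at least $0.9$. We work on this event. If $H=0$, the test accepts. It remains to bound $H$ whenever the test accepts.

Suppose it accepts. In both runs, $|\operatorname{Tr}h_0|$ and $|\operatorname{Tr}h_L|$ are at most $10/\sqrt L$. Summing Lemma 4.3(1) gives
$$\sum_{j<L}y_j^2\le\frac{42}{\kappa\sqrt L},\qquad\max_{j\le L}|\operatorname{Tr}h_j|\le\frac{11}{\sqrt L}.\tag{10}$$
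For large $L$, this implies $\|h_j\|_2\le1$ for $j<L$. So Lemma 4.3(3) applies in every round.

**Step 3: the operator norm.** Suppose that $x_0>4/(\kappa L)$, and take a run in which $\lambda_+(h_0)=x_0$. If $\lambda_+(h_j)=x_j\ge x_0$, then $\delta\le\kappa x_j^2/8$, and Lemma 4.3(3) gives
$$\lambda_+(h_{j+1})\ge x_j+\tfrac34\kappa x_j^2,\qquad\lambda_-(h_{j+1})\le x_j+\tfrac14\kappa x_j^2 .$$
So the hypothesis persists, and $1/x_{j+1}\le1/x_j-\kappa/2$. After $L$ rounds we get $1/x_L<0$, which is impossible. Hence $x_0\le4/(\kappa L)$.

**Step 4: the Hilbert–Schmidt norm.** Lemma 4.3(3) also gives $x_{j+1}\le x_j+2\kappa x_j^2+\delta$. By induction, $x_j\le8/(\kappa L)$ for $j\le L/40$. For these $j$, Lemma 4.3(2) gives $y_j\ge(1-C/L)^jy_0\ge cy_0$. Now (10) yields $y_0\le CL^{-3/4}$, and so $\|h_0\|_2\le CL^{-3/4}$.

Combining Steps 3 and 4 with (9) proves the theorem. ∎

### B.3. Minimax Rates

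*Proof of Theorem 3.1.* For the lower bounds, take $\mu=\nu^0$ and $\theta=2\varepsilon/c_K\le1/2$. By (1), every alternative in Theorem 3.3 has $\operatorname{QMD}_{K,\infty}\ge\varepsilon$, and every alternative in Theorem 3.2 has $\operatorname{QMD}_{K,2}\ge\varepsilon$. Hence
$$N_\infty\ge\frac{e^{-11}q^2}{p\theta^2},\qquad N_2\ge\frac{q^2}{66\theta^2\sqrt p}.$$

For the upper bounds, put $\ell_\infty=\log q$ and $\ell_2=\sqrt{\log q}$. For $0<\theta\le\sqrt q$, we can distinguish $H=0$ from $\|H\|_s\ge\theta$ with error $0.1$ using at most
$$C\Big(\frac{q^2}{\theta^2\ell_s}+q\log q\Big)\tag{11}$$
uses. For large $q$ this is Theorem 4.4. For bounded $q$, estimate $H$ from $q^2$ fixed input states that span the Hermitian matrices.

Suppose that $\operatorname{QMD}_{K,s}(\mu,\nu)\ge\varepsilon$, and put $\xi=16\|H_\zeta\|_s/\varepsilon$. Then $\xi\le16\sqrt q/\varepsilon$, and Proposition 4.1 gives
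$$2^{4/3}\le\mathbb E\xi^{4/3}\le1+\sum_{j\ge0}2^{4(j+1)/3}\,\mathbb P(\xi\ge2^j).$$
Since $\frac1{10}\sum_{j\ge0}2^{-j/3}<1-2^{-4/3}$, some $j$ satisfies $\mathbb P(\xi\ge2^j)\ge2^{-5j/3}/10$.

For every $j\ge0$ with $2^j\le16\sqrt q/\varepsilon$, draw $\lceil30\cdot2^{5j/3}\rceil$ independent features. Test each at threshold $\theta=2^j\varepsilon/16$, taking a majority of $O(j+1)$ repetitions to reach error $10^{-3}8^{-j}$. Reject if any of these tests rejects.

If $\mu=\nu$, every $H_\zeta$ vanishes and the rejection probability is below $0.06$. Under the alternative, it is at least $1-e^{-3}-10^{-3}$. By (11), the total number of uses is at most
$$C\sum_j(j+1)2^{5j/3}\Big(\frac{4^{-j}q^2}{\varepsilon^2\ell_s}+q\log q\Big)\le\frac{Cq^2}{\varepsilon^2\ell_s}+C\Big(\frac{\sqrt q}\varepsilon\Big)^{7/4}q\log q\le\frac{Cq^2}{\varepsilon^2\ell_s}.\qquad∎$$

*Proof of Corollary 3.4.* For $\mu=\nu^0$, $\nu=\nu^{\theta vv^*}$ and $\rho=vv^*$, the conditional discrepancy is at least $c_K\theta/2$ in every Schatten norm. So the lower bound is unchanged. For the upper bound, use $\|\cdot\|_s\le\|\cdot\|_2$ and the second claim of Proposition 4.1 in the preceding proof. ∎

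*Proof of Corollary 3.5.* Regard $\nu^H$ as a channel with diagonal qubit output. Then $\nu^0$ is completely depolarizing, and $\nu^H$ is at diamond distance $\|H\|_\infty$ from it. Theorem 3.3 with $\theta=\varepsilon$ gives the lower bound.

Conversely, every channel with qubit output has the form
$$\rho\mapsto\tfrac12\Big(\operatorname{Tr}[\rho]I+\sum_{i\in\{x,y,z\}}\operatorname{Tr}[H_i\rho]\,\sigma_i\Big),$$
where the $\sigma_i$ are the Pauli matrices. Its diamond distance from the completely depolarizing channel is at most $\sum_i\|H_i\|_\infty$. Measuring $\sigma_i$ on the output realizes $\nu^{H_i}$. Apply the test behind (11) to each $H_i$, with $s=\infty$ and $\theta=\varepsilon/3$, and reject if any of the three rejects. ∎
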